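\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\av}[1]{\left\|#1\right\|_{\rm av}}
\newcommand{\avg}{\operatorname{avg}}

\title{The Cost of Resetting Gradient Corrections\\ in Hierarchical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-timescale gradient correction (MTGC) protects hierarchical federated learning from data heterogeneity with one correction term per client and one per group. Its convergence theorem requires the client corrections to be recomputed at every global round. In its reported experiments, they are reset to zero instead. We determine what this reset costs. Consider exact gradients of $L$-smooth, $\mu$-strongly convex losses, with $H\ge2$ local steps per group round, $E$ group rounds per global round, and learning rate $\gamma\le1/(40HL)$. We show that the squared distance to the optimum decreases linearly to a floor whose worst-case order is
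\[
\gamma^2H^2\zeta_*^2\,\min\Big\{\frac{\kappa}{E},\frac{\kappa^2}{E^2}\Big\}\,e^{-\Theta(\gamma EH\mu)},
\]
where $\kappa=L/\mu\ge2$ and $\zeta_*$ is the intra-group gradient dissimilarity at the optimum. Heterogeneity across groups does not enter the floor. As $E$ grows, the floor falls like $1/E$, then like $1/E^2$, and finally exponentially. One two-dimensional family attains all three regimes. Consequently, clients that remember their corrections for $\mathcal O(\kappa\log(1/\epsilon))$ group rounds reach accuracy $\epsilon$ with polylogarithmic communication in $1/\epsilon$. For non-convex losses and stochastic gradients, in the learning rate range of the original theorem, the reset contributes a term of order $(\gamma HL\zeta/E)^2$, where $\zeta$ bounds the intra-group dissimilarity. This term is also tight.
\end{abstract}

\section{Introduction}

Federated learning (FL) saves communication by letting clients take several local steps between model averages \cite{mcmahan}. Hierarchical FL (HFL) adds a layer of group aggregators between the clients and the central server \cite{liu,castiglia,wang}. Models are averaged within each group every $H$ local steps, and across groups every $E$ group rounds. With non-i.i.d.\ data, clients drift away from their group and groups drift away from each other.

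Fang et al.\ \cite{fang} counter both drifts with \emph{multi-timescale gradient correction} (MTGC). Client $i$ of group $j$ adds a client-group correction $\bm z_i$ and a group-global correction $\bm y_j$ to its gradient. The resulting convergence bound contains no measure of heterogeneity.

\textbf{Fundamental challenges.}
MTGC has a feature that SCAFFOLD \cite{scaffold} and ProxSkip \cite{proxskip} do not share: it discards $\bm z_i$ at the end of every global round. The analyzed algorithm rebuilds $\bm z_i$ through an extra exchange of gradients. A footnote in \cite[Section~3.2]{fang} describes this exchange as a device for the proof, and reports that the experiments use $\bm z_i=\bm 0$. The zero reset is attractive, because it avoids the exchange and lets clients forget everything between global rounds. However, one group round in every $E$ now runs without client correction, so the optimum need not be a fixed point.

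The size of the resulting error is not evident. The uncorrected round displaces each group model. Later group rounds repair the displacement, but what remains is fed into $\bm y_j$, which is never reset. The repair is strongest when global rounds are long, and the condition $\gamma\le1/(40EHL)$ of \cite{fang} excludes that case. We therefore ask:

\begin{quote}
\emph{How close to the optimum does MTGC get when the client corrections are reset to zero, and how long must clients remember them for the reset to be harmless?}
\end{quote}

\subsection{Contributions}

We call the zero-reset algorithm MTGC-Z and prove upper and lower bounds on its error floor.

\begin{itemize}
\item For strongly convex losses and exact gradients, we prove linear convergence to an explicit floor for every $E$ and every $\gamma\le1/(40HL)$ (Theorem~\ref{thm:upper}). The floor depends on heterogeneity only through the intra-group dissimilarity at the optimum.
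\item We prove a lower bound of the same form, which differs only in the absolute constants in the prefactor and the exponent (Theorem~\ref{thm:lower}). The floor has three regimes, with transitions at $E\asymp\kappa$ and $E\asymp1/(\gamma H\mu)$. At the largest learning rate, a memory of $\Theta(\kappa\log(1/\epsilon))$ group rounds is necessary and sufficient for small error $\epsilon$ (Corollary~\ref{cor:memory}).
\item In the non-convex stochastic setting of \cite{fang}, we show that the heterogeneity-free guarantee fails for MTGC-Z, and we give a replacement whose heterogeneity term is tight (Theorem~\ref{thm:nonconvex}).
\end{itemize}

\subsection{Related Works}

\textbf{Error floors in conventional FL.}
For FedAvg on strongly convex losses, heterogeneity contributes $\mathcal O(\kappa\gamma^2H^2\zeta_*^2)$ to the squared distance \cite{koloskova}. The convex case is treated in \cite{khaled}, and expansions of the bias in \cite{mangoldavg}. Lower bounds based on piecewise quadratic losses go back to \cite{woodworth,glasgow}, and Patel et al.\ \cite{patel} combine such a loss with opposite linear terms at two clients. These works concern methods without corrections, which correspond to $E=1$ here. Our lower bound borrows their ingredients and tilts the kink by an angle that depends on $E$.

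\textbf{Hierarchical FL.}
The bound of \cite{wang} for hierarchical FedAvg has one heterogeneity term for each level, and neither decreases with $E$ at a fixed learning rate. MTGC \cite{fang}, the work closest to ours, removes both terms by means of the gradient-based initialization. Zhang and Jaillet \cite{zhang} study primal-dual methods whose dual blocks are updated at different rates but are retained throughout. We know of no earlier guarantee for the zero reset.

\textbf{Gradient tracking/correction.}
SCAFFOLD \cite{scaffold} and ProxSkip \cite{proxskip} keep their control variables, while FedLin \cite{fedlin} recomputes them from exchanged gradients. Mangold et al.\ \cite{mangold} prove that a SCAFFOLD round is a contraction when $\gamma H(L+\mu)\le1$ and $\gamma\le1/(2L)$. They also identify a bias caused by gradient noise, studied further in \cite{tang}. The bias in our paper is present without noise. Tovmasyan et al.\ \cite{tovmasyan} obtain sharp rates for SCAFFOLD with minibatch controls under Hessian similarity, using the endpoint bound of gradient descent on the corrected local loss. We also use an endpoint bound, but must prove it for a group that itself runs a federated algorithm from zero corrections. Our potential function is the one used in \cite{proxskip,mangold}.

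\section{Background and Motivation}

\subsection{Problem Setup: Hierarchical FL}

There are $N$ disjoint groups $\mathcal C_1,\dots,\mathcal C_N$ with $|\mathcal C_j|=n_j$. Client $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$, and the objective is
\[
f(\bm x)=\frac1N\sum_{j=1}^Nf_j(\bm x),\qquad f_j(\bm x)=\frac1{n_j}\sum_{i\in\mathcal C_j}F_i(\bm x).
\]
We measure intra-group heterogeneity at a point by
\[
\zeta(\bm x)^2=\frac1N\sum_{j=1}^N\frac1{n_j}\sum_{i\in\mathcal C_j}\|\nabla F_i(\bm x)-\nabla f_j(\bm x)\|^2 .
\]
No bound on $\nabla f_j-\nabla f$ is assumed anywhere in the paper.

\subsection{Limitation of Existing Works}

The proof in \cite{fang} needs the initial $\bm z_i$ of each global round to equal $\nabla f_j-\nabla F_i$ up to sampling noise. After a zero reset the discrepancy is $\zeta(\bar{\bm x}^t)$, which need not vanish at the optimum. One can charge the squared drift of the uncorrected round to the error and average over the $E$ rounds. That argument improves on FedAvg by a factor $E$ and no more. We will see that this is the right answer for $E\le\kappa$ and too pessimistic afterwards.

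\section{Algorithm}

\subsection{MTGC with Zero Reset (MTGC-Z)}

Let $\bm g_{i,h}^{t,e}$ be the exact or stochastic gradient of $F_i$ at $\bm x_{i,h}^{t,e}$. As in \cite{fang}, $\bm y_j^0$ is the global average minus the group average of the gradients computed at $\bar{\bm x}^0$. Global round $t$ proceeds as follows.

\begin{enumerate}
\item \textbf{Reset.} Set $\bar{\bm x}_j^{t,0}=\bar{\bm x}^t$ and $\bm z_i^{t,0}=\bm 0$.
\item \textbf{Group rounds.} For $e=0,\dots,E-1$, each client $i\in\mathcal C_j$ starts from $\bm x_{i,0}^{t,e}=\bar{\bm x}_j^{t,e}$, and
\begin{gather*}
\bm x_{i,h+1}^{t,e}=\bm x_{i,h}^{t,e}-\gamma\big(\bm g_{i,h}^{t,e}+\bm z_i^{t,e}+\bm y_j^t\big),\qquad h=0,\dots,H-1,\\
\bar{\bm x}_j^{t,e+1}=\frac1{n_j}\sum_{i\in\mathcal C_j}\bm x_{i,H}^{t,e},\qquad
\bm z_i^{t,e+1}=\bm z_i^{t,e}+\frac{\bm x_{i,H}^{t,e}-\bar{\bm x}_j^{t,e+1}}{\gamma H}.
\end{gather*}
\item \textbf{Global aggregation.} Set
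\[
\bar{\bm x}^{t+1}=\frac1N\sum_{j=1}^N\bar{\bm x}_j^{t,E},\qquad
\bm y_j^{t+1}=\bm y_j^t+\frac{\bar{\bm x}_j^{t,E}-\bar{\bm x}^{t+1}}{\gamma EH}.
\]
\end{enumerate}
The sums $\sum_{i\in\mathcal C_j}\bm z_i^{t,e}$ and $\sum_j\bm y_j^t$ are always zero. It follows that
\begin{equation}\label{eq:z}
\bm z_i^{t,e+1}=\frac1H\sum_{h=0}^{H-1}\Big(\frac1{n_j}\sum_{i'\in\mathcal C_j}\bm g_{i',h}^{t,e}-\bm g_{i,h}^{t,e}\Big).
\end{equation}

\subsection{Intuition: Three Limits on the Effect of a Reset}

The following heuristic explains the form of our bounds. After a reset, the clients of a group separate by about $r=\gamma H\zeta_*$. Smoothness limits the resulting displacement of the group model to $\gamma HLr$. A short global round removes a fraction $\gamma EH\mu$ of the distance to the optimum, so the two effects balance at distance $\kappa r/E$.

Convexity gives a different limit. However far the model is from the optimum, the separation increases the \emph{squared} distance by at most about $\gamma HLr^2$. This balances at squared distance $\kappa r^2/E$, which is the smaller value when $E<\kappa$.

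Finally, the reset occurs at the start of a global round, and the server reads the group models at its end. In a long round the displacement has time to decay exponentially before it reaches $\bar{\bm x}$ or $\bm y_j$.

\subsection{Connection with FedAvg and SCAFFOLD}\label{sec:connection}

If all groups hold the same collection of losses and gradients are exact, then $\bm y_j^t=\bm 0$. In that case MTGC-Z is SCAFFOLD with its control variables erased every $E$ rounds, and $E=1$ gives FedAvg. On such instances, hierarchical FedAvg and the baseline of \cite{fang} that uses only $\bm y_j$ also reduce to FedAvg, for every $E$.

\section{Convergence Analysis}

Each result states which of the following assumptions it uses. All proofs are in Appendix~\ref{app}.

\begin{assumption}\label{as:smooth}
Every $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:convex}
Every $F_i$ is $\mu$-strongly convex, and gradients are exact.
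\end{assumption}

\begin{assumption}\label{as:noise}
Conditionally on the past, the stochastic gradients are unbiased, independent across clients, and have variance at most $\sigma^2$. Moreover, $f\ge f^*$ and $\zeta(\bm x)\le\zeta$ for all $\bm x$.
\end{assumption}

\subsection{Strongly Convex Losses}

Let $\bm x^*$ minimize $f$, and put $\kappa=L/\mu$, $\zeta_*=\zeta(\bm x^*)$ and $\chi=\gamma EH\mu$. We track the potential
\[
V_t=\|\bar{\bm x}^t-\bm x^*\|^2+\frac{(\gamma EH)^2}{N}\sum_{j=1}^N\|\bm y_j^t+\nabla f_j(\bm x^*)\|^2 .
\]

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:smooth} and~\ref{as:convex} hold and $0<\gamma\le\frac1{40HL}$. Let $E\ge1$ be arbitrary, let $\rho=\frac1{80}\min\{\chi,\frac1{\kappa\chi}\}$, and let the weights $\pi_t\propto(1-\rho)^{-t}$, $0\le t<T$, sum to one. Then MTGC-Z satisfies
\begin{equation}\label{eq:upper}
\sum_{t=0}^{T-1}\pi_t\|\bar{\bm x}^t-\bm x^*\|^2\le\frac{V_0}{\rho}e^{-\rho T}
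+C\gamma^2H^2\zeta_*^2\min\Big\{\frac\kappa E,\frac{\kappa^2}{E^2}\Big\}e^{-\chi/10},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

By convexity, the same bound holds for the squared error of the output $\sum_t\pi_t\bar{\bm x}^t$.

The proof has two main steps. First, since $\gamma EHL$ may be large, we never estimate how far the groups drift apart. We show instead that the last iterate of each group obeys an inequality of the kind known for gradient descent, and that this inequality fits the update of $\bm y_j$ exactly. Second, we treat the round after the reset in two ways: as a round with wrong corrections, and as a round with perturbed gradients. These give the two terms in the minimum.

Both terms, and the exponential factor, are necessary.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge2$, $H\ge2$, $E\ge1$, $\zeta>0$ and $0<\gamma\le\frac1{40HL}$, and consider any number of groups of equal size $n\ge2$. There are losses on $\mathbb R^2$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:convex}, with $\zeta(\bm x)\le\zeta$ everywhere, on which the global models of MTGC-Z converge from every starting point to a point $\bm x^\circ$ with
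\begin{equation}\label{eq:lower}
\|\bm x^\circ-\bm x^*\|^2\ge\frac{\gamma^2H^2\zeta^2}{120^2}\min\Big\{\frac\kappa E,\frac{\kappa^2}{E^2}\Big\}e^{-3\chi}.
\end{equation}
\end{theorem}

Taking the largest learning rate shows how much memory the clients need.

\begin{corollary}\label{cor:memory}
Suppose Assumptions~\ref{as:smooth} and~\ref{as:convex} hold and $\gamma=\frac1{40HL}$. The left side of \eqref{eq:upper} is at most $\epsilon$ for some
\[
E=\mathcal O\Big(\kappa\log\Big(2+\frac{\zeta_*^2}{L^2\epsilon}\Big)\Big),\qquad
T=\mathcal O\Big(E\log\Big(2+\frac{EV_0}{\epsilon}\Big)\Big).
\]
Conversely, in Theorem~\ref{thm:lower} with this $\gamma$, the inequality $\|\bm x^\circ-\bm x^*\|^2\le\epsilon$ requires $E\ge\frac\kappa2\log\frac{c\zeta^2}{L^2\epsilon}$ for an absolute constant $c>0$.
\end{corollary}

\textbf{Discussions.}
The two theorems give the following worst-case floors.
\begin{center}
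\begin{tabular}{ll}
\toprule
Group rounds between resets & Order of the floor\\
\midrule
$1\le E\le\kappa$ & $\gamma^2H^2\zeta_*^2\,\kappa/E$\\
$\kappa\le E\le1/(\gamma H\mu)$ & $\gamma^2H^2\zeta_*^2\,\kappa^2/E^2$\\
$E\ge1/(\gamma H\mu)$ & $\gamma^4H^4L^2\zeta_*^2\,e^{-\Theta(\gamma EH\mu)}$\\
\bottomrule
\end{tabular}
\end{center}
At $E=1$ we recover the FedAvg floor of \cite{koloskova}. By Section~\ref{sec:connection} and Theorem~\ref{thm:lower} with $E=1$, hierarchical FedAvg has worst-case floor $\Omega(\kappa\gamma^2H^2\zeta_*^2)$ for every $E$, with or without the group correction. It needs $\gamma H=\mathcal O(\sqrt\epsilon)$ to reach accuracy $\epsilon$. MTGC-Z can keep $\gamma H$ fixed and use $ET=\mathcal O(\kappa^2\log^3(1/\epsilon))$ group rounds as $\epsilon\to0$.

The dependence on the learning rate is not monotone. For $E\ge\kappa$ the floor has order $\frac{\kappa^2\zeta_*^2}{\mu^2E^4}\chi^2e^{-\Theta(\chi)}$, where $\chi$ ranges over $(0,E/(40\kappa)]$. When $E\gg\kappa$, it peaks at $\chi\asymp1$. Lowering the learning rate from $1/(40HL)$ to $1/(EH\mu)$ then makes the worst-case floor exponentially larger in $E/\kappa$.

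\subsection{Non-Convex Losses and Stochastic Gradients}

We now return to the setting and learning rate range of \cite{fang}. Put $\bar n=(\frac1N\sum_j\frac1{n_j})^{-1}$ and $\mathcal F_0=f(\bar{\bm x}^0)-f^*$.

\begin{theorem}\label{thm:nonconvex}
Suppose Assumptions~\ref{as:smooth} and~\ref{as:noise} hold and $0<\gamma\le\frac1{40EHL}$. Then MTGC-Z satisfies
\[
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\bm x}^t)\|^2=\mathcal O\bigg(\frac{\mathcal F_0}{\gamma TEH}+\frac{\gamma L\sigma^2}{N\bar n}
+\gamma^2L^2\sigma^2\Big(H+\frac{EH}{\bar n}+\frac{E^2H^2}{\bar nT}\Big)+\frac{\gamma^2H^2L^2\zeta^2}{E^2}\bigg).
\]
For $H\ge2$ and groups of equal size $n\ge2$, there is an instance with $\sigma=0$ on which $\lim_{t}\|\nabla f(\bar{\bm x}^t)\|^2=\Omega(\gamma^2H^2L^2\zeta^2/E^2)$.
\end{theorem}

\textbf{Discussions.}
With $\sigma=0$, the bound of \cite[Theorem~4.1]{fang} tends to zero as $T\to\infty$, and its left side includes the global models. That theorem therefore does not extend to MTGC-Z. The damage is small, however. The first two terms above are those of \cite{fang}, so the linear speedup is retained, and the last term is at most of order $\zeta^2/E^4$ throughout the permitted range of $\gamma$. The third term is also sharper than the corresponding term $\gamma^2E^2H^2L^2\sigma^2$ in \cite{fang}.

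\section{Conclusion and Limitation}

Resetting the client corrections of MTGC to zero brings back a dependence on intra-group heterogeneity, but not on inter-group heterogeneity. For strongly convex losses the resulting floor decays like $1/E$, then $1/E^2$, then exponentially, and each regime occurs. Our upper and lower bounds have different constants in the exponent. The analysis of long global rounds assumes strong convexity and exact gradients, so it does not cover the neural network experiments of \cite{fang}. All results concern two levels, full participation and constant learning rates, and we report no experiments.

\appendix
\section{Proof of the Main Results}\label{app}

\subsection{Preliminaries}

Write $\eta=\gamma H$, $a=\eta L\le\frac1{40}$ and $P=EH$. In the strongly convex case, $a/\chi=\kappa/E$.

For an $L$-smooth, $\mu$-strongly convex function $G$, the divergence $D_G(\bm u,\bm x)=G(\bm u)-G(\bm x)-\langle\nabla G(\bm x),\bm u-\bm x\rangle$ satisfies
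\begin{equation}\label{eq:bregman}
\frac\mu4\|\bm u-\bm x\|^2+\frac1{4L}\|\nabla G(\bm u)-\nabla G(\bm x)\|^2\le D_G(\bm u,\bm x)\le\frac L2\|\bm u-\bm x\|^2 .
\end{equation}
The left side is the mean of two standard lower bounds \cite[Section~2.1]{nesterov}.

Within a fixed group, $\avg$ denotes the average over clients $i$ and steps $0\le h<H$, and $\av{\bm p_{i,h}}^2=\avg\|\bm p_{i,h}\|^2$. Subtracting the mean of an array does not increase this norm.

\textbf{Centered variables.} Under Assumption~\ref{as:convex}, translate so that $\bm x^*=\bm 0$. Fix a group $j$ and a global round $t$, and define
\begin{gather*}
G_i(\bm x)=D_{F_i}(\bm x,\bm 0)\ge0,\qquad G=\avg G_i,\qquad
\bm b_i=\nabla F_i(\bm 0)-\nabla f_j(\bm 0),\qquad\zeta_j=\av{\bm b_i},\\
\bm c_i=\bm z_i+\bm b_i,\qquad\bm v=\bm y_j^t+\nabla f_j(\bm 0),\qquad\phi(\bm x)=G(\bm x)+\langle\bm v,\bm x\rangle .
\end{gather*}
Then $\nabla G_i(\bm 0)=\bm 0$, $\phi(\bm 0)=0$ and $\frac1N\sum_j\zeta_j^2=\zeta_*^2$.

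A \emph{$k$-perturbed group round} maps $(\bm x,\bm c)$ with $\sum_i\bm c_i=\bm 0$ to $(\bm x^+,\bm c^+)$ by
\begin{equation}\label{eq:round}
\begin{gathered}
\bm x_{i,0}=\bm x,\qquad\bm x_{i,h+1}=\bm x_{i,h}-\gamma(\hat{\bm g}_{i,h}+\bm c_i+\bm v),\\
\bm x^+=\bm x-\eta(\avg\hat{\bm g}+\bm v),\qquad\bm c_i^+=\avg\hat{\bm g}-\frac1H\sum_h\hat{\bm g}_{i,h},
\end{gathered}
\end{equation}
where the vectors $\hat{\bm g}_{i,h}$ satisfy $\eta\av{\hat{\bm g}_{i,h}-\nabla G_i(\bm x_{i,h})}\le k$. By \eqref{eq:z}, each group round of MTGC-Z has this form with $k=0$. The reset sets $\bm c=\bm b$.

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:memory}}

For a round \eqref{eq:round}, let $\bm s=\bm x^+-\bm x$ and
\begin{gather*}
M=\eta\av{\bm c_i+\nabla G_i(\bm x)-\nabla G(\bm x)},\qquad\Gamma=\eta\av{\nabla G_i(\bm x)},\qquad B=\|\bm s\|^2+aM^2+k^2,\\
\Phi=2\eta\phi(\bm x)+M^2,\qquad\Lambda=\|\bm x\|^2+M^2,\qquad\lambda=1-\eta\mu/4 .
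\end{gather*}
Thus $M$ measures the error of the client corrections. We write $M^+,\Phi^+,\Lambda^+$ for the values at $(\bm x^+,\bm c^+)$. The first lemma describes one group round.

\begin{lemma}\label{lem:round}
Every $k$-perturbed group round satisfies
\begin{align}
\Phi^++\Lambda^+&\le\lambda\|\bm x\|^2-\frac{\Gamma^2}{4a}-\frac B2+11aM^2+2k\|\bm x\|+9k^2,\label{eq:r1}\\
\eta^2\|\bm v\|^2&\le5(\Gamma^2+B),\label{eq:r2}\\
\Phi^+&\le\Phi-B/2\qquad\text{if }k=0.\label{eq:r3}
\end{align}
\end{lemma}

The second lemma describes the $E$ group rounds that follow a reset.

\begin{lemma}\label{lem:global}
Let $\bm w_j^t=\eta E(\bm y_j^t+\nabla f_j(\bm 0))$, $\theta=e^{-\chi/8}$ and $\nu=\frac1{80}\min\{1,\frac1{\kappa\chi}\}$. Then
\[
\|\bar{\bm x}_j^{t,E}+\bm w_j^t\|^2\le\theta\big(\|\bar{\bm x}^t\|^2+2J\big)+(1-\nu)\|\bm w_j^t\|^2
\]
holds both for $J=22a\eta^2\zeta_j^2$ and for $J=2a\eta\zeta_j\|\bar{\bm x}^t\|+9a^2\eta^2\zeta_j^2$.
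\end{lemma}

All lemmas are proved in Appendix~\ref{app:lemmas}.

\subsubsection{Proof of Theorem~\ref{thm:upper}}

The update of $\bm y_j$ gives $\bar{\bm x}^{t+1}+\bm w_j^{t+1}=\bar{\bm x}_j^{t,E}+\bm w_j^t$. Since $\sum_j\bm w_j^{t+1}=\bm 0$,
\[
V_{t+1}=\frac1N\sum_j\|\bar{\bm x}_j^{t,E}+\bm w_j^t\|^2 .
\]
For the second choice of $J$ in Lemma~\ref{lem:global}, Young's inequality gives
\[
2\theta J\le\frac{1-\theta}2\|\bar{\bm x}^t\|^2+\frac{26\,\theta a^2\eta^2\zeta_j^2}{1-\theta}.
\]
Averaging the lemma over $j$ and taking the better choice of $J$, we obtain
\[
V_{t+1}\le\frac{1+\theta}2\|\bar{\bm x}^t\|^2+\frac{1-\nu}N\sum_j\|\bm w_j^t\|^2+J_*,\qquad
J_*=44\,\theta\eta^2\zeta_*^2\min\Big\{a,\frac{a^2}{1-\theta}\Big\}.
\]
We have $1-\theta\ge\chi/(8+\chi)$ and $\min\{\chi,1/(\kappa\chi)\}\le1$. Hence $\rho\le\min\{\nu,(1-\theta)/4\}$, and
\[
V_{t+1}\le(1-\rho)V_t-\frac{1-\theta}4\|\bar{\bm x}^t\|^2+J_* .
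\]
Unroll this recursion and use $V_T\ge0$. Dividing by $\frac{1-\theta}{4}\sum_{t<T}(1-\rho)^{T-1-t}\ge\rho$ gives
\[
\sum_{t<T}\pi_t\|\bar{\bm x}^t\|^2\le\frac{V_0}\rho(1-\rho)^T+\frac{4J_*}{1-\theta}.
\]
Finally, $a/(1-\theta)\le(8+\chi)\kappa/E$, so
\[
\frac{4J_*}{1-\theta}\le176\,\eta^2\zeta_*^2\min\Big\{\frac\kappa E,\frac{\kappa^2}{E^2}\Big\}(8+\chi)^2e^{-\chi/8}.
\]
The function $(8+\chi)^2e^{-\chi/40}$ is bounded for $\chi\ge0$, which proves \eqref{eq:upper}.\qed

\subsubsection{Proof of Corollary~\ref{cor:memory}}

Here $\eta=1/(40L)$ and $\chi=E/(40\kappa)$. For $E\ge40\kappa$ we have $\rho=1/(2E)$, and the right side of \eqref{eq:upper} is at most
\[
2EV_0\,e^{-T/(2E)}+C(\zeta_*/L)^2e^{-E/(400\kappa)}.
\]
The stated $E$ and $T$ make both terms at most $\epsilon/2$. For the converse, $\min\{1/x,1/x^2\}\ge e^{-x}$ for $x>0$, and $3\chi\le E/\kappa$. Thus the right side of \eqref{eq:lower} is at least $c(\zeta/L)^2e^{-2E/\kappa}$ with $c=4800^{-2}$.\qed

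\subsection{Proof of Theorem~\ref{thm:lower}}

We use a simple form of the contraction lemma of \cite{mangold}. We include its proof because our losses are not twice differentiable.

\begin{lemma}\label{lem:contract}
Consider two rounds \eqref{eq:round} with $k=0$ and the same $\bm v$, and let $\Delta$ denote differences between them. Then
\[
\|\Delta\bm x^+\|^2+\eta^2\av{\Delta\bm c^+}^2\le(1-\gamma\mu)\|\Delta\bm x\|^2+\eta^2\av{\Delta\bm c}^2 .
\]
\end{lemma}

\textbf{The instance.} Let $\tau=\min\{1,\sqrt{E/\kappa}\}$, and for $\bm x=(u,p)$ put
\[
G(u,p)=\frac\mu2u^2+\frac L4p^2+\frac L8(\tau u+p)_+^2,\qquad F_i(u,p)=G(u,p)+\varsigma_i\zeta p .
\]
In every group, $\lfloor n/2\rfloor$ clients have $\varsigma_i=1$, equally many have $\varsigma_i=-1$, and any remaining client has $\varsigma_i=0$. Since $\mu\le L/2$ and $\tau\le1$, the losses are $L$-smooth and $\mu$-strongly convex. Also $f=f_j=G$, $\bm x^*=\bm 0$, $\bm b_i=(0,\varsigma_i\zeta)$ and $\zeta(\bm x)\le\zeta$.

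The groups are identical, so $\bm y_j^t=\bm 0$ and $\bar{\bm x}^{t+1}$ is a function of $\bar{\bm x}^t$ alone. After a reset, any two runs have $\Delta\bm c=\bm 0$. Applying Lemma~\ref{lem:contract} $E$ times shows that this function is a contraction. Hence $\bar{\bm x}^t$ converges to its unique fixed point, which we write as $\bm x^\circ=(-U,-W)$.

\textbf{The mean trajectory.} Consider a global round started at $\bm x^\circ$, and index its steps by $q=eH+h$. Let $(u_{i,q},p_{i,q})$ be the local models, $(\bar u_q,\bar p_q)$ their mean, and
\[
\psi_q=\frac{\gamma L}{4n}\sum_i(\tau u_{i,q}+p_{i,q})_+\ge0 .
\]
The corrections sum to zero and aggregation preserves the mean. Therefore $\bar u_{q+1}=(1-\gamma\mu)\bar u_q-\tau\psi_q$ and $\bar p_{q+1}=(1-\gamma L/2)\bar p_q-\psi_q$. With $\lambda_1=(1-\gamma\mu)^P$ and $\lambda_2=(1-\gamma L/2)^P$, the fixed point equations are
\begin{equation}\label{eq:fixed}
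(1-\lambda_1)U=\tau\sum_{q<P}(1-\gamma\mu)^{P-1-q}\psi_q,\qquad
(1-\lambda_2)W=\sum_{q<P}(1-\gamma L/2)^{P-1-q}\psi_q .
\end{equation}
Thus $U,W\ge0$ and $W\le\frac{1-\lambda_1}{1-\lambda_2}\cdot\frac U\tau$. The ratio $\frac{1-\lambda_1}{1-\lambda_2}$ is at most $1$. It is also at most $3E/\kappa$, because $1-\lambda_1\le\chi$ and $1-\lambda_2\ge1-e^{-a/2}\ge a/3$. So it is at most $3\tau^2$. The positive part vanishes at $\bm x^\circ$ and $\mu\le\tau L$, whence
\begin{equation}\label{eq:W}
W\le3\tau U,\qquad\|\nabla G(\bm x^\circ)\|\le\mu U+LW/2\le\tfrac52\tau LU .
\end{equation}

\textbf{The round after the reset.} Let $\delta=\max_{i,\,h<H}\|\bm x_{i,h}-\bm x^\circ+\gamma h\bm b_i\|$ in the first group round. By \eqref{eq:W},
\[
\delta\le\eta\max_{i,\,h<H}\|\nabla G(\bm x_{i,h})\|\le a\big(\tfrac52\tau U+\eta\zeta+\delta\big),
\]
so $\delta\le(\eta\zeta+\frac52\tau U)/39$. A client with $\varsigma_i=-1$ has $\tau u_{i,h}+p_{i,h}\ge\gamma h\zeta-\tau U-W-\sqrt2\,\delta$. Since $H\ge2$, the mean of $\gamma h$ over $h<H$ is at least $\eta/4$. The mean of $\tau u_{i,h}+p_{i,h}$ over $h$ is therefore at least $\eta\zeta/5-5\tau U$. At least a third of the clients have $\varsigma_i=-1$, so
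\begin{equation}\label{eq:push}
\sum_{q<H}\psi_q\ge\frac a{12}\Big(\frac{\eta\zeta}5-5\tau U\Big)_+ .
\end{equation}

If $\tau U\ge\eta\zeta/50$, then \eqref{eq:lower} follows from $\tau^{-2}\ge\kappa/E$. Otherwise \eqref{eq:fixed} and \eqref{eq:push} give
\[
U\ge\frac{\tau\lambda_1}{\chi}\cdot\frac{a\eta\zeta}{120}=\frac{\eta\zeta}{120}\cdot\frac{\tau\kappa}E\,\lambda_1 .
\]
Now $(\tau\kappa/E)^2=\min\{\kappa/E,\kappa^2/E^2\}$, and $\lambda_1\ge e^{-3\chi/2}$ because $\gamma\mu\le1/40$. This proves \eqref{eq:lower}.\qed

\subsection{Proof of Theorem~\ref{thm:nonconvex}}

For a random array $\bm u=(\bm u_i)$ indexed by all clients, let $\|\bm u\|_\star^2=\frac1N\sum_j\frac1{n_j}\sum_{i\in\mathcal C_j}\mathbb E\|\bm u_i\|^2$. We identify a single vector with the constant array. Let $\Pi_0\bm u$ be the global mean with these weights, $\Pi_1\bm u$ the group mean minus the global mean, and $\Pi_2\bm u$ the deviation from the group mean. These are mutually orthogonal projections with sum $I$.

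In global round $t$, at step $q=eH+h$, let $\bm U_q=(\bm x_{i,h}^{t,e}-\bar{\bm x}^t)_i$. Write the array of stochastic gradients as
\[
\bm g_q=\nabla F(\bar{\bm x}^t)+\bm R_q+\bm\Xi_q,
\]
where $\nabla F=(\nabla F_i)_i$, $\bm\Xi_q$ is the sampling noise, and $\|\bm R_q\|_\star\le L\|\bm U_q\|_\star$. Put $\alpha=\gamma P$, $A=\alpha L\le\frac1{40}$, and
\begin{gather*}
g_t=\|\nabla f(\bar{\bm x}^t)\|_\star,\qquad d_t=\frac LP\sum_{q<P}\|\bm U_q\|_\star,\qquad Y_t=\|\bm y^t+\Pi_1\nabla F(\bar{\bm x}^t)\|_\star,\\
S^2=\frac{\sigma^2}{\bar nP}+\frac{2\sigma^2}{E^2H},\qquad\beta=\frac\zeta{E^2}+2S .
\end{gather*}
The drift $d_t$ averages norms rather than their squares. This is what yields the factor $E^{-2}$ in the theorem. Since the corrections sum to zero,
\begin{equation}\label{eq:step}
\bar{\bm x}^{t+1}=\bar{\bm x}^t-\alpha\big(\nabla f(\bar{\bm x}^t)+\bm r_t+\bm\xi_t\big),\qquad
\|\bm r_t\|_\star\le d_t,\qquad\|\bm\xi_t\|_\star^2\le\frac{\sigma^2}{N\bar nP},
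\end{equation}
where $\bm r_t=\frac1P\sum_q\Pi_0\bm R_q$, and $\bm\xi_t=\frac1P\sum_q\Pi_0\bm\Xi_q$ has mean zero given $\bar{\bm x}^t$.

\begin{lemma}\label{lem:drift}
We have $d_t\le A(g_t+Y_t+\beta)$, $\;Y_{t+1}\le3Ag_t+2AY_t+\beta$, and $Y_0^2\le\sigma^2/\bar n$.
\end{lemma}

Square the second inequality and sum over $t$. As $A\le1/40$, this gives $\sum_{t<T}Y_t^2\le2Y_0^2+\sum_{t<T}g_t^2+4T\beta^2$. The first inequality then gives
\begin{equation}\label{eq:dsum}
\sum_{t<T}d_t^2\le6A^2\sum_{t<T}g_t^2+6A^2Y_0^2+15A^2T\beta^2 .
\end{equation}
Smoothness and \eqref{eq:step} yield
\begin{align*}
\mathbb Ef(\bar{\bm x}^{t+1})-\mathbb Ef(\bar{\bm x}^t)
&\le-\alpha g_t^2+\alpha g_td_t+\frac{3A\alpha}2\Big(g_t^2+d_t^2+\frac{\sigma^2}{N\bar nP}\Big)\\
&\le\alpha\Big(-\frac25g_t^2+d_t^2+\frac{3\gamma L\sigma^2}{2N\bar n}\Big).
\end{align*}
Summing over $t$ and inserting \eqref{eq:dsum},
\[
\frac1{3T}\sum_{t<T}g_t^2\le\frac{\mathcal F_0}{\alpha T}+\frac{3\gamma L\sigma^2}{2N\bar n}+\frac{6A^2\sigma^2}{\bar nT}+15A^2\beta^2 .
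\]
The upper bound follows because $A^2\beta^2\le2\gamma^2H^2L^2\zeta^2/E^2+8\gamma^2L^2\sigma^2(P/\bar n+2H)$.

For the lower bound, apply Theorem~\ref{thm:lower} with $\mu=L/2$. Then $\chi\le1/80$, the minimum in \eqref{eq:lower} is at least $2/E^2$, and $\|\nabla f(\bm x^\circ)\|\ge\frac L2\|\bm x^\circ-\bm x^*\|$.\qed

\subsection{Proofs of Lemmas~\ref{lem:round}--\ref{lem:drift}}\label{app:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:round}}

\textbf{Part I (client drift).} Let $d=\|\bm s\|+\av{\bm x_{i,h}-\bm x-\frac hH\bm s}$. Both $\av{\bm x_{i,h}-\bm x}$ and $\av{\bm x_{i,h}-\bm x^+}$ are at most $d$. Put
\[
\bm r_{i,h}=\hat{\bm g}_{i,h}-\nabla G_i(\bm x),\qquad\bm m_i=\bm c_i+\nabla G_i(\bm x)-\nabla G(\bm x),
\]
so that $\eta\av{\bm r}\le ad+k$ and $\eta\av{\bm m}=M$. Substituting $\bm v=-\bm s/\eta-\avg\hat{\bm g}$ in \eqref{eq:round} gives
\[
\bm x_{i,h}-\bm x-\frac hH\bm s=-\gamma\sum_{h'<h}\big(\bm r_{i,h'}-\avg\bm r+\bm m_i\big).
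\]
Hence $d\le\|\bm s\|+ad+k+M$. Moreover, $\bm c_i^++\nabla G_i(\bm x^+)-\nabla G(\bm x^+)$ is obtained from $\nabla G_i(\bm x^+)-\frac1H\sum_h\hat{\bm g}_{i,h}$ by subtracting the mean over $i$. Therefore
\begin{equation}\label{eq:d}
d^2\le4(\|\bm s\|^2+M^2+k^2),\qquad M^+\le ad+k .
\end{equation}
We also have $\eta\|\bm v\|\le\|\bm s\|+\Gamma+ad+k$. Squaring and using \eqref{eq:d} proves \eqref{eq:r2}.

\textbf{Part II (descent).} We use the usual three-point argument for gradients taken at perturbed points, as in \cite{scaffold}. For any $\bm u$,
\[
G_i(\bm x^+)-G_i(\bm u)=\langle\nabla G_i(\bm x_{i,h}),\bm x^+-\bm u\rangle+D_{G_i}(\bm x^+,\bm x_{i,h})-D_{G_i}(\bm u,\bm x_{i,h}).
\]
Average over $i$ and $h$, add $\langle\bm v,\bm x^+-\bm u\rangle$, and multiply by $2\eta$. The vector $\eta(\avg\nabla G_i(\bm x_{i,h})+\bm v)$ is within distance $k$ of $-\bm s$. With \eqref{eq:bregman} we get
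\begin{equation}\label{eq:three}
\begin{aligned}
2\eta\big(\phi(\bm x^+)-\phi(\bm u)\big)\le{}&\|\bm x-\bm u\|^2-\|\bm x^+-\bm u\|^2-\|\bm s\|^2+ad^2\\
&+2k\|\bm x^+-\bm u\|-2\eta\avg D_{G_i}(\bm u,\bm x_{i,h}).
\end{aligned}
\end{equation}

Take $\bm u=\bm x$ and $k=0$. By \eqref{eq:d},
\[
\Phi^+\le2\eta\phi(\bm x)-2\|\bm s\|^2+5a(\|\bm s\|^2+M^2)\le\Phi-B/2,
\]
which is \eqref{eq:r3}.

Next take $\bm u=\bm 0$. By \eqref{eq:bregman} and the inequality $\|\bm p+\bm q\|^2\ge\frac12\|\bm p\|^2-\|\bm q\|^2$,
\[
2\eta\avg D_{G_i}(\bm 0,\bm x_{i,h})\ge\frac{\eta\mu}2\av{\bm x_{i,h}}^2+\frac\eta{2L}\av{\nabla G_i(\bm x_{i,h})}^2
\ge\frac{\eta\mu}4\|\bm x\|^2+\frac{\Gamma^2}{4a}-ad^2 .
\]
Also $2k\|\bm x^+\|\le2k\|\bm x\|+\frac14\|\bm s\|^2+4k^2$ and $2(M^+)^2\le4a^2d^2+4k^2$. Thus \eqref{eq:three} gives
\[
\Phi^++\Lambda^+\le\lambda\|\bm x\|^2-\frac{\Gamma^2}{4a}-\frac34\|\bm s\|^2+(2a+4a^2)d^2+2k\|\bm x\|+8k^2 .
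\]
By \eqref{eq:d}, $(2a+4a^2)d^2\le\frac14\|\bm s\|^2+10aM^2+\frac14k^2$. This proves \eqref{eq:r1}.\qed

\subsubsection{Proof of Lemma~\ref{lem:global}}

Write $\bm x_e=\bar{\bm x}_j^{t,e}$ and $\bm w=\bm w_j^t=\eta E\bm v$. We index the quantities of group round $e$ by $e$.

\textbf{Part I (the round after the reset).} This round has two representations of the form \eqref{eq:round}, with the same output.

In the first, $\bm c=\bm b$ and $k=0$, so $M_0\le\eta\zeta_j+\Gamma_0$.

In the second, we take $\bm x_{i,h}+\gamma h\bm b_i$ as the local iterates and keep the actual gradients $\hat{\bm g}_{i,h}=\nabla G_i(\bm x_{i,h})$. These satisfy \eqref{eq:round} with $\bm c=\bm 0$ and, by smoothness, $k=a\eta\zeta_j$. Now $M_0\le\Gamma_0$.

Fix either representation and the corresponding value of $J$. Since $22a\le1/(8a)$, inequality \eqref{eq:r1} gives
\begin{equation}\label{eq:first}
\Phi_1+\Lambda_1\le\lambda\|\bm x_0\|^2+J-\frac{\Gamma_0^2}{8a}-\frac{B_0}2 .
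\end{equation}
For $e\ge1$ we take $k=0$. Since $11a\le\lambda$,
\begin{equation}\label{eq:later}
\Phi_{e+1}+\Lambda_{e+1}\le\lambda\Lambda_e-\frac{\Gamma_e^2}{8a}-\frac{B_e}2 .
\end{equation}

\textbf{Part II (the last iterate).} As in the classical analysis of gradient descent \cite{beck}, we telescope and then use monotonicity, here that of $\Phi$. Let $\omega_e=\lambda^{-e}$, $\Omega_e=\sum_{l=0}^e\omega_l$ and $\Omega=\Omega_{E-1}$. By \eqref{eq:r3},
\[
\Phi_{e+1}\ge\Phi_E+\frac12\sum_{l=e+1}^{E-1}B_l,\qquad 0\le e<E .
\]
Sum \eqref{eq:first} and \eqref{eq:later} with weights $\omega_e$ and insert this bound:
\begin{equation}\label{eq:tele}
\Omega\Phi_E+\omega_{E-1}\Lambda_E+\sum_{e=0}^{E-1}\Big(\frac{\omega_e\Gamma_e^2}{8a}+\frac{\Omega_eB_e}2\Big)\le\lambda\|\bm x_0\|^2+J .
\end{equation}
For $l\le1/a$ we have $\lambda^l\ge3/4$. Hence $\Omega_e/\omega_e=\sum_{l=0}^e\lambda^l\ge\frac12\min\{e+1,1/a\}$. By \eqref{eq:r2}, the $e$-th summand in \eqref{eq:tele} is at least
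\[
\frac{\omega_e}{40}\min\{e+1,1/a\}\,\eta^2\|\bm v\|^2\ge\frac{\omega_e}{40}\cdot\frac{e+1}E\min\{E,1/a\}\,\eta^2\|\bm v\|^2 .
\]
The weights increase, so Chebyshev's sum inequality gives $\sum_e\omega_e(e+1)/E\ge\Omega/2$. Since $aE=\kappa\chi$, the sum in \eqref{eq:tele} is at least $\frac\Omega E\nu\|\bm w\|^2$.

Multiply \eqref{eq:tele} by $E/\Omega$. We have $E\Phi_E\ge2\langle\bm w,\bm x_E\rangle$ because $G\ge0$. We also have $E\omega_{E-1}/\Omega\ge1$ and $\Lambda_E\ge\|\bm x_E\|^2$. Therefore
\[
2\langle\bm w,\bm x_E\rangle+\|\bm x_E\|^2+\nu\|\bm w\|^2\le\frac E\Omega\big(\lambda\|\bm x_0\|^2+J\big).
\]
By the AM--GM inequality, $E/\Omega\le\lambda^{(E-1)/2}\le\theta/\lambda\le2\theta$. Adding $(1-\nu)\|\bm w\|^2$ to both sides completes the proof.\qed

\subsubsection{Proof of Lemma~\ref{lem:contract}}

By \eqref{eq:round}, $\Delta\bm x^++\eta\Delta\bm c_i^+=\Delta\bm x-\gamma\sum_h\Delta\hat{\bm g}_{i,h}$, and $\Delta\bm c^+$ has mean zero. With $Q=\av{\Delta\hat{\bm g}}$, this gives
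\[
\|\Delta\bm x^+\|^2+\eta^2\av{\Delta\bm c^+}^2\le\|\Delta\bm x\|^2-2\eta\avg\langle\Delta\bm x,\Delta\hat{\bm g}_{i,h}\rangle+\eta^2Q^2 .
\]
Applying \eqref{eq:bregman} in both orders gives $2\langle\Delta\bm x_{i,h},\Delta\hat{\bm g}_{i,h}\rangle\ge\mu\|\Delta\bm x_{i,h}\|^2+\frac1L\|\Delta\hat{\bm g}_{i,h}\|^2$. Moreover $\av{\Delta\bm x-\Delta\bm x_{i,h}}\le\eta(Q+\av{\Delta\bm c})$, and the terms with $h=0$ show that $\av{\Delta\bm x_{i,h}}^2\ge\|\Delta\bm x\|^2/H$. The right side above is thus at most
\[
(1-\gamma\mu)\|\Delta\bm x\|^2-\Big(\frac\eta L-4\eta^2\Big)Q^2+\eta^2\av{\Delta\bm c}^2 .
\]
The lemma follows because $4a\le1$.\qed

\subsubsection{Proof of Lemma~\ref{lem:drift}}

Group aggregation leaves $(\Pi_0+\Pi_1)\bm U_q$ unchanged and sets $\Pi_2\bm U_q$ to zero. Thus, for $q=eH+h$,
\[
(\Pi_0+\Pi_1)\bm U_q=-\gamma\sum_{l<q}\big((\Pi_0+\Pi_1)\bm g_l+\bm y^t\big),\qquad
\Pi_2\bm U_q=-\gamma\sum_{eH\le l<q}\big(\Pi_2\bm g_l+\bm z^{t,e}\big).
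\]
For $e\ge1$, formula \eqref{eq:z} shows that $\bm z^{t,e}$ cancels $\Pi_2\nabla F(\bar{\bm x}^t)$. Hence
\begin{align*}
-\bm U_q/\gamma={}&q\nabla f(\bar{\bm x}^t)+q\big(\bm y^t+\Pi_1\nabla F(\bar{\bm x}^t)\big)+h\mathbf 1_{\{e=0\}}\Pi_2\nabla F(\bar{\bm x}^t)\\
&+\sum_{l<q}(\Pi_0+\Pi_1+c_{q,l}\Pi_2)(\bm R_l+\bm\Xi_l).
\end{align*}
Here $c_{q,l}=1$ if step $l$ lies in group round $e$, $c_{q,l}=-h/H$ if it lies in group round $e-1$, and $c_{q,l}=0$ otherwise.

The operators in the last sum have norm at most one, so the terms $\bm R_l$ contribute at most $Pd_t$ in norm. The $\bm\Xi_l$ are martingale differences with $\|(\Pi_0+\Pi_1)\bm\Xi_l\|_\star^2\le\sigma^2/\bar n$ and $\|\Pi_2\bm\Xi_l\|_\star^2\le\sigma^2$. They contribute at most $(P\sigma^2/\bar n+2H\sigma^2)^{1/2}=PS$. Taking norms and averaging over $q$,
\[
d_t\le\frac A2\Big(g_t+Y_t+\frac\zeta{E^2}\Big)+Ad_t+AS .
\]
This implies the first claim.

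The update of $\bm y$ reads $\bm y^{t+1}=-\frac1P\sum_q\Pi_1\bm g_q$. By \eqref{eq:step},
\[
Y_{t+1}\le L\|\bar{\bm x}^{t+1}-\bar{\bm x}^t\|_\star+d_t+S\le Ag_t+(1+A)(d_t+S).
\]
Inserting the first claim and $S\le\beta/2$ gives the second. Finally, $\bm y^0+\Pi_1\nabla F(\bar{\bm x}^0)$ is $-\Pi_1$ applied to a single noise array, so $Y_0^2\le\sigma^2/\bar n$.\qed

\end{document}
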